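# Minimax asymptotics for the marginal law of a discretely observed diffusion with an arbitrary known copula

Claude

*Autonomous unpublished manuscript*

We determine how much can be gained from knowing the copula when the marginal law of a stationary one-dimensional diffusion is estimated from observations at a fixed time step. For bounded copula densities, the minimax rate for the distribution function at almost every quantile is an explicit local modulus of the scale function. This rate can be faster than $n^{-1/2}$. The fastest uniform rate that any diffusion admits is $n^{-3/5}$, up to logarithms. For densities in Hölder classes with $L_\infty$-loss, the efficiency bound of the independent case is valid for all diffusions if and only if the smoothness $\beta$ is at most 2. For $\beta>2$ the best possible rate is $n^{-3\beta/(5\beta+5)}$, again up to logarithms. In contrast, Pinsker's bound for Sobolev classes on the line is valid for every diffusion.

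*Keywords:* copula; density estimation; diffusion processes; discrete sampling; exact asymptotics; minimax risk; scale function

## 1. Introduction

This paper is concerned with estimating the marginal distribution of a stationary diffusion which is observed at times $1,\dots,n$ and whose copula is known. Butucea and Neumann (2005) used this experiment to decide whether knowledge of the dependence mechanism is of any use. They took the copula of a diffusion with constant volatility and a smooth bounded drift. They found that the efficiency bounds for independent and identically distributed (i.i.d.) data cannot be improved, either in Sobolev classes with $L_2$-loss or in Hölder classes with $L_\infty$-loss.

We ask whether this is a property of all diffusions and, if it is not, how much information about its marginal law a diffusion can carry. The two classic problems turn out to have different answers. The $L_2$ bound holds for every diffusion. The $L_\infty$ bound holds for every diffusion exactly when $\beta\le2$, and for $\beta>2$ even its rate can be improved by a power of $n$. Among Itô diffusions with volatility $\sigma$, the $L_\infty$ bound persists for $\beta>2$ if $\sigma^{2(\beta-2)/(\beta+2)}$ is locally integrable, and no smaller exponent suffices.

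Behind this threshold lies a result on the distribution function $F$ which involves no smoothness of $F$. We identify the local minimax rate for $F$ in terms of the scale function, and we show that the best uniform rate among all diffusions is $n^{-3/5}$.

The exponent can be explained informally as follows. A steep increase of the scale function acts as a partial barrier at a known quantile. The scale function is locally of finite variation, so barriers at distance $h$ from each other have strength at most of order $h$. Each can then be located, like a change-point, with accuracy $1/(nh^2)$. Between barriers, counting observations gives accuracy $\sqrt{h/n}$. The two errors balance at $n^{-3/5}$. An accuracy $\delta$ for $F$ yields an accuracy $\delta^{\beta/(\beta+1)}$ for the density, which beats $n^{-\beta/(2\beta+1)}$ precisely when $\beta>2$.

Local asymptotic normality is not available in this generality. We instead reveal the underlying process at half-integer times. This makes the observations conditionally independent and removes any need for mixing rates in the lower bounds. The upper bounds are attained by a least squares estimator based on ranks.

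Section 2 reviews earlier work. Section 3 describes the experiment and states the lower bounds. Section 4 contains the estimator, the upper bounds and the comparison of the two. All proofs are in Section 5.

## 2. Overview of existing results

Exact $L_2$ asymptotics go back to Pinsker (1980); see Golubev and Nussbaum (1990) for regression and Schipper (1996) for densities on the line. The $L_\infty$ constant was found by Korostelev (1993) and Donoho (1994), and for i.i.d. density estimation by Korostelev and Nussbaum (1999). The work closest to ours is Butucea and Neumann (2005), who carried both constants over to the diffusion described above. Our perturbations for the two exact constants are adapted from these papers.

From a continuous record of length $T$, the marginal density can be estimated at rate $T^{-1/2}$ (Castellana and Leadbetter 1986; Kutoyants 1997). Amorino and Gloter (2022) describe the transition to this rate as the time step decreases. In discrete time, Saavedra and Cao (1999) obtained the rate $n^{-1/2}$ for moving averages. The density rates found below occur at a fixed time step, and for $\beta>5$ they are faster than $n^{-1/2}$.

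Markov chains with a parametric copula and unknown marginal were studied by Chen and Fan (2006) and Chen *et al.* (2009). The latter estimate $F$ efficiently, at rate $n^{-1/2}$, under differentiability conditions on the copula density. Bu *et al.* (2021) treat copulas of diffusions with twice differentiable coefficients. That singularities permit faster rates is classic in parametric models (Ibragimov and Has'minskii 1981), and Van Werde and Sanders (2024) recover finitely many semipermeable barriers from a sampled planar Brownian motion. Here the parameter is an arbitrary continuous distribution function, and singularities on all scales contribute. The use of an eigenfunction of the transition operator is borrowed from Hansen *et al.* (1998), Kessler and Sørensen (1999) and Gobet *et al.* (2004).

## 3. Asymptotic lower bounds to the minimax risks

By a *diffusion* we mean a stationary, regular, recurrent strong Markov process $(Y_t)$ with continuous paths on an interval, whose marginal distribution function $G$ is continuous. Then $U_t=G(Y_t)$ is a diffusion whose speed measure is Lebesgue measure on $(0,1)$. Its law is determined by its scale function $s$, which is continuous and strictly increasing on $(0,1)$, and every such function occurs. We normalize $s$ so that $s(1/2)=0$ and the generator is $\mathcal A=(\mathrm d/\mathrm du)(\mathrm d/\mathrm ds)$. We write $s(I)$ for the increment of $s$ over an interval $I$.

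The semigroup $(\Pi_t)$ of $U$ is self-adjoint on $L_2(0,1)$. It has a positive, symmetric, continuous density $c_t(u,v)$ satisfying $\partial_tc_t=\mathcal Ac_t$. For these and other standard facts we refer to Itô and McKean (1965, Chapter 4).

We observe
$$X_i=F^{-1}(U_i),\qquad i=1,\dots,n,$$
where $s$ is known and $F$ is an unknown continuous distribution function. Thus $c_1$ is the known copula density. The letters $c$ and $C$ denote positive constants which do not depend on $n$.

Let $\mathcal D_1$ be the class of all diffusions. For $1<p\le2$, let $\mathcal D_p$ consist of those for which $s$ is locally absolutely continuous with $s'\in L_{p,\mathrm{loc}}(0,1)$. Put
$$\alpha_p=\frac{p+2}{3p+2},$$
so that $\alpha_1=3/5$ and $\alpha_2=1/2$. Suppose that $\mathrm dY_t=\mu(Y_t)\,\mathrm dt+\sigma(Y_t)\,\mathrm dW_t$ with $(1+|\mu|)/\sigma^2$ locally integrable. Then $s'\circ G$ and $1/G'$ both equal $\sigma^2$ up to continuous positive factors. Hence $U\in\mathcal D_p$ if and only if $|\sigma|^{2p-2}$ is locally integrable.

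The local rate is defined through the measure $\nu(\mathrm du)=u(1-u)\,\mathrm ds(u)$, extended by zero outside $(0,1)$. For $N\ge1$ and $u\in[0,1]$, let
$$\Omega_N(u,\delta)=N\int_{|v-u|\le N\delta^2}\nu([v-\delta,v+\delta])^2\,\mathrm dv,\qquad
\delta_N(u)=N^{-1/2}\wedge\inf\{\delta>0:\Omega_N(u,\delta)\ge1\}.$$

**Lemma 3.1.** *The function $N\delta_N(\cdot)^2$ is Lipschitz with constant 1. For $u\in(0,1)$ the following hold.*

(i) *$n\delta_n(u)\to\infty$.*

(ii) *$\liminf n^{3/5}\delta_n(u)>0$ if $s$ is differentiable at $u$, and so for almost every $u$.*

(iii) *If $s$ is absolutely continuous near $u$ with square integrable derivative, then $\delta_n(u)\asymp n^{-1/2}$. Otherwise $\delta_n(u)=o(n^{-1/2})$.*

For densities we use the classes of Butucea and Neumann (2005). For integer $\beta\ge1$, $\mathcal F_2(\beta,L)$ consists of the densities on $\mathbb R$ with $\|f^{(\beta)}\|_2^2\le L$. For $\beta>0$, let $r$ be the largest integer strictly less than $\beta$, and put
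$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{\beta-r}}.$$
Then $\mathcal F_\infty(\beta,L,B)$ consists of the densities with $f\le B$ and $[f]_\beta\le L$. The i.i.d. constants are
$$\gamma(\beta)=(2\beta+1)^{1/(2\beta+1)}\Big(\frac{\beta}{\pi(\beta+1)}\Big)^{2\beta/(2\beta+1)},\qquad
\kappa=A_\beta\Big(\frac{2\bar BL^{1/\beta}}{2\beta+1}\Big)^{\beta/(2\beta+1)},$$
where $A_\beta=\max\{g(0):\|g\|_2\le1,\ [g]_\beta\le1\}$ and $\bar B=\sup\{f(0):f\in\mathcal F_\infty(\beta,L,B)\}$.

### 3.1. Reduction to independent observations

Let $\mathcal H$ be generated by $U_{1/2},U_{3/2},\dots,U_{n+1/2}$. The law of these variables does not involve $F$. Given $\mathcal H$, the variables $U_1,\dots,U_n$ are independent with densities
$$g_i(u)=\frac{c_{1/2}(U_{i-1/2},u)\,c_{1/2}(u,U_{i+1/2})}{c_1(U_{i-1/2},U_{i+1/2})},$$
and $\mathrm Eg_i(u)=1$. The next lemma shows that these densities are as regular as $s$.

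**Lemma 3.2.** *For every diffusion and every compact interval $J\subset(0,1)$, there is a constant $C$ such that*
$$\mathrm E\,|g_i(u)^{1/q}-g_i(v)^{1/q}|^q\le C|s(u)-s(v)|^q,\qquad u,v\in J,\quad q=1,2,3.$$

The following proposition takes the place of local asymptotic normality in all our $L_\infty$ bounds.

**Proposition 3.1.** *Let $U\in\mathcal D_p$, $1\le p\le2$. Divide a fixed compact interval $J\subset(0,1)$ into $M=M_n\to\infty$ intervals $I_1,\dots,I_M$ with lengths between $c/M$ and $C/M$. Let $T_+$ and $T_-$ be increasing $C^1$ maps of $[0,1]$ which equal the identity outside $J$, map each $I_j$ onto itself, and satisfy $\|T_\pm'-1\|_\infty\le\varepsilon=\varepsilon_n$. Suppose that*
$$\varepsilon\log M\to0,\qquad n\varepsilon^2M^{-1}+n\varepsilon^{3-2/p}M^{-3}=O(\log M),\tag{3.1}$$
*and that, for some fixed $\eta\in(0,1)$,*
$$n\int_0^1\big(\sqrt{T_+'}-\sqrt{T_-'}\big)^2\le2(1-\eta)M\log M.\tag{3.2}$$
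*Let $\theta$ be uniform on $\{+,-\}^M$ and independent of $U$. Let $T_\theta$ equal $T_{\theta_j}$ on $I_j$ and the identity elsewhere. Then $P(\tilde\theta=\theta)\to0$, uniformly over all estimators $\tilde\theta$ based on $T_\theta^{-1}(U_1),\dots,T_\theta^{-1}(U_n)$.*

### 3.2. Lower risk bounds

Fix a continuous distribution function $F_0$ and a point $x$ with $F_0(x)=u\in(0,1)$. The local minimax risk is
$$R_n(u)=\inf_{\tilde F}\ \sup_{\|F-F_0\|_\infty\le n^{-1/2}}\mathrm E_F|\tilde F(x)-F(x)|.$$

**Theorem 3.1.** *For every diffusion and every $u\in(0,1)$, $\liminf_{n\to\infty}R_n(u)/\delta_n(u)>0$.*

The next theorem limits the possible gain in the uniform norm. With $p=1$ it applies to every diffusion.

**Theorem 3.2.** *Let $U\in\mathcal D_p$, $1\le p<2$. Then, for every $K<\infty$,*
$$\inf_{\tilde F}\sup_FP_F\big(\|\tilde F-F\|_\infty\ge K(\log n/n)^{\alpha_p}\big)\to1.$$
*If $p<2\beta/(\beta+2)$, then also*
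$$\inf_{\tilde f}\sup_{f\in\mathcal F_\infty(\beta,L,B)}P_f\big(\|\tilde f-f\|_\infty\ge K(\log n/n)^{\alpha_p\beta/(\beta+1)}\big)\to1.$$

In the remaining cases nothing is gained in density estimation, not even in the constant.

**Theorem 3.3.** *Let $U\in\mathcal D_p$ for some $p\ge2\beta/(\beta+2)$, which is no restriction if $\beta\le2$. Then, for every $K<\kappa$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_\infty(\beta,L,B)}P_f\big(\|\tilde f-f\|_\infty\ge K(\log n/n)^{\beta/(2\beta+1)}\big)\to1.$$

**Theorem 3.4.** *For every diffusion and every integer $\beta\ge1$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde f}\sup_{f\in\mathcal F_2(\beta,L)}n^{2\beta/(2\beta+1)}\mathrm E_f\|\tilde f-f\|_2^2\ge\gamma(\beta)L^{1/(2\beta+1)}.$$

Theorem 3.4 has no threshold because the Sobolev class on the line contains very flat densities. Their perturbations move $F$ by only $O(1/n)$, which is too little for any fixed diffusion to exploit.

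## 4. Asymptotic upper bounds to the minimax risks

The upper bounds require one condition, which does not restrict the local behaviour of $s$.

**Assumption 4.1.** *The copula density $c_1$ is bounded.*

**Lemma 4.1.** (i) *Assumption 4.1 holds if $\int_0^1s(u)^2\,\mathrm du<\infty$.*

(ii) *Under Assumption 4.1, $\Pi_1$ has a spectral gap. Moreover, there are $\rho\in(0,1)$ and a continuous increasing function $e$ on $[0,1]$ such that $\Pi_1e=\rho e$ and $\mathrm de\ge c\,\mathrm d\nu$.*

Under Assumption 4.1 the observations are therefore geometrically absolutely regular, and their transition densities are uniformly bounded over either smoothness class. By Theorems 4.1 and 4.2 of Butucea and Neumann (2005), kernel estimators then attain $\gamma(\beta)L^{1/(2\beta+1)}$ and $\kappa$. So the constants in Theorems 3.3 and 3.4 are exact for such diffusions.

We now define an estimator which does use the copula. Let $N=n$ or $N=n/\log n$, and put $\bar\delta_N=\delta_N\vee N^{-2/3}$. Let $F_m$ be the empirical distribution function of the first $m=\lfloor n/2\rfloor$ observations, and let $\tilde U_i=F_m(X_i)$. For given $x$, set
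$$\tilde u=F_m(x),\qquad\delta=\bar\delta_N(\tilde u),\qquad h=N\delta^2.$$
If $\tilde u\notin[5h,1-5h]$, put $\hat F(x)=\tilde u$. Otherwise put $\hat F(x)=\tilde u+\hat k\delta$, where $\hat k$ is the smallest minimizer, over the integers $|k|\le h/\delta$, of
$$S(k)=\sum_{i=m+1}^{n-1}1\{|\tilde U_i-\tilde u|\le3h\}\big(e(\tilde U_{i+1})-\rho\,e(\tilde U_i+k\delta)\big)^2.$$
Within the window the error of $F_m$ is nearly constant, and the regression estimates this constant.

**Theorem 4.1.** *Under Assumption 4.1 there is a constant $C$, depending only on the diffusion, such that for every continuous $F$,*
$$\sup_x\mathrm E_F\frac{|\hat F(x)-F(x)|}{\bar\delta_N(F(x))}\le C\quad\text{if }N=n,\qquad
\mathrm E_F\sup_x\frac{|\hat F(x)-F(x)|}{\bar\delta_N(F(x))}\le C\quad\text{if }N=\frac n{\log n}.$$

For density estimation, let $H$ be a smooth compactly supported kernel with integral 1 and vanishing moments of orders $1,\dots,r$. Put
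$$\hat f_b(x)=b^{-2}\int H'((x-y)/b)\,\hat F(y)\,\mathrm dy.$$

**Theorem 4.2.** *Let $1\le p<2$, and let $(a_j)$ be a summable sequence in $(0,1]$. Put*
$$N=n/\log n,\qquad r_n=a_{\lfloor\log_2N\rfloor}^{-2}N^{-\alpha_p}.$$
*There is an Itô diffusion $\mathrm dY_t=\sigma(Y_t)\,\mathrm dW_t$ on $\mathbb R$ which belongs to $\mathcal D_p$ and satisfies Assumption 4.1, and for which*
$$\sup_F\mathrm E_F\|\hat F-F\|_\infty\le Cr_n,\qquad
\sup_{f\in\mathcal F_\infty(\beta,L,B)}\mathrm E_f\|\hat f_b-f\|_\infty\le Cr_n^{\beta/(\beta+1)}.$$
*The second bound holds for every $\beta>0$, with $b=r_n^{1/(\beta+1)}$.*

The choice $a_j=j^{-3/2}$ gives $r_n=O((\log n)^3(\log n/n)^{\alpha_p})$. Given any $\ell_n\to\infty$, one can also choose $(a_j)$ so that $r_n\le\ell_n(\log n/n)^{\alpha_p}$ along a subsequence. Hence the constant $K$ in Theorem 3.2 cannot be replaced by any divergent sequence.

**Corollary 4.1.** (i) *Under Assumption 4.1, $R_n(u)\asymp\delta_n(u)$ at every $u$ where $s$ is differentiable, and so almost everywhere.*

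(ii) *Under Assumption 4.1, $R_n(u)\asymp n^{-1/2}$ if $s$ is absolutely continuous near $u$ with square integrable derivative. At every other $u$, $R_n(u)=o(n^{-1/2})$.*

(iii) *The i.i.d. bound of Theorem 3.3 holds throughout $\mathcal D_p$ if and only if $p\ge2\beta/(\beta+2)$. In particular, it holds for all diffusions if and only if $\beta\le2$.*

Parts (i) and (ii) combine Lemma 3.1 with Theorems 3.1 and 4.1, since $\bar\delta_n(v)\sim\bar\delta_n(u)$ for $|v-u|\le n^{-1/2}$. Part (iii) combines Theorems 3.3 and 4.2, since $p<2\beta/(\beta+2)$ is equivalent to $\alpha_p>(\beta+1)/(2\beta+1)$. We do not determine the order of $R_n(u)$ on the null set where $\liminf n^{2/3}\delta_n(u)=0$.

## 5. Proofs

### 5.1. Proofs of the preliminary results

**Proof of Lemma 3.1.** If $N\delta'^2\ge N\delta^2+|u-u'|$, then $\Omega_N(u',\delta')\ge\Omega_N(u,\delta)$. This gives the Lipschitz property. Since $\nu$ has no atoms, $\Omega_n(u,K/n)\to0$ for every $K$, which is (i).

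For (ii), take $\delta=an^{-3/5}$ and $h=n\delta^2$. For large $n$, Fubini's theorem and differentiability at $u$ give
$$\Omega_n(u,\delta)\le2n\delta\,\nu([u-2h,u+2h])^2\le Cn\delta h^2=Ca^5.$$
This is less than 1 for small $a$.

For (iii), take $\delta=an^{-1/2}$, and let $\nu_\delta$ be the convolution of $\nu$ with the uniform density on $[-\delta,\delta]$. Then $\Omega_n(u,\delta)=4a^2\int_{|v-u|\le a^2}\nu_\delta(v)^2\,\mathrm dv$. If $\nu$ has a square integrable density near $u$, this is less than 1 for small $a$ and large $n$. Otherwise it tends to infinity for every $a$, because a bounded subsequence would produce such a density by weak compactness. □

**Proof of Lemma 3.2.** Write $J=[a',b']$, choose $0<a<a'$ and $b'<b<1$, and put $t=1/2$. We first show that, for $u<v$ in $J$,
$$\int_0^1|c_t(u,w)^{1/3}-c_t(v,w)^{1/3}|^3\,\mathrm dw\le C(s(v)-s(u))^3.\tag{5.1}$$

On $[a,b]^2$ the function $c_t$ is bounded and bounded away from zero. The spectral theorem gives $|\partial_tc_t(u,w)|\le C(c_{t/2}(u,u)c_{t/2}(w,w))^{1/2}$, so $\mathcal Ac_t$ is bounded there too. Hence $\mathrm dc_t(\cdot,w)/\mathrm ds$ has bounded oscillation and a bounded $\mathrm ds$-average on $[a,b]$, and is therefore bounded. This settles the range $w\in[a,b]$.

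For $w>b$, let $h$ be the density of the passage time from $b'$ to $b$, extended by zero to the negative half-line. Jedidi and Simon (2015) proved that such a density is bell-shaped whenever the speed measure has infinitely many points of increase between the two points. In particular, $h$ is smooth on $\mathbb R$, positive on $(0,\infty)$ and unimodal. We apply Landau's inequality $\|h'\|_\infty\le C\|h\|_\infty^{2/3}\|h'''\|_\infty^{1/3}$ on $(-\infty,y]$. With unimodality, it gives
$$\sup_{y'\le y}|h'(y')|\le Ch(y)^{2/3},\qquad0<y\le t.$$

Let $\tau$ be the passage time from $u$ to $v$, and put $h_1(y)=\mathrm Eh(y-\tau)$. Since $\mathrm E\tau=\int_u^vz\,\mathrm ds(z)\le s(v)-s(u)$, we obtain
$$|h_1(y)^{1/3}-h(y)^{1/3}|\le\frac{|h_1(y)-h(y)|}{h(y)^{2/3}}\le C(s(v)-s(u)),\qquad0<y\le t.$$

A path from $u$ to $w$ passes through $v$, $b'$ and $b$. By the strong Markov property there is thus a function $k\ge0$, with $\int_b^1k(y,w)\,\mathrm dw\le1$, such that
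$$c_t(v,w)=\int_0^th(y)k(y,w)\,\mathrm dy,\qquad c_t(u,w)=\int_0^th_1(y)k(y,w)\,\mathrm dy$$
for almost every $w>b$. By the triangle inequality in $L_3(k(y,w)\,\mathrm dy)$, the range $w>b$ contributes at most $\int_0^t|h_1^{1/3}-h^{1/3}|^3$ to (5.1). The range $w<a$ is symmetric, and (5.1) follows.

The pair $(U_{i-1/2},U_{i+1/2})$ has density $c_1$. So for $q=3$ the expectation in the lemma is the cubed $L_3$ distance between the tensor squares of $c_t(u,\cdot)^{1/3}$ and $c_t(v,\cdot)^{1/3}$. Both functions are unit vectors in $L_3$, so this is at most 8 times the left-hand side of (5.1). The cases $q=1,2$ follow from $|x^{3/q}-y^{3/q}|^q\le C|x-y|^q(x+y)^{3-q}$, Hölder's inequality and $\mathrm Eg_i=1$. □

We need a testing bound with the sharp exponent. Its proof uses the classic change of measure to the geometric mean, as in Shannon *et al.* (1967).

**Lemma 5.1.** *Let $Q^\pm$ be finite products of probability densities $q_i^\pm$, and put*
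$$D=\sum_i\int\big(\sqrt{q_i^+}-\sqrt{q_i^-}\big)^2,\qquad D'=\sum_i\int\big|(q_i^+)^{1/3}-(q_i^-)^{1/3}\big|^3.$$
*For each $\eta>0$ there is an $\eta'>0$ such that $D'\le\eta'$ implies*
$$\int\min(Q^+,Q^-)\ge\exp\{-(1+\eta)D/2-2\sqrt D-1\}.$$

**Proof.** Write $a_i=\sqrt{q_i^+}$, $b_i=\sqrt{q_i^-}$, $d_i=\int(a_i-b_i)^2$ and $t_i=\int|a_i-b_i|^3/(a_i+b_i)$. Then $\sum t_i\le4D'$, and $d_i^{3/2}\le2t_i$ by Hölder's inequality. For small $\eta'$, the affinities $\rho_i=1-d_i/2$ therefore satisfy $\rho_i\ge1/2$ and $\prod\rho_i\ge\exp\{-(1+\eta)D/2\}$.

Let $R$ be the product of the densities $a_ib_i/\rho_i$, and let $\Lambda=\log(Q^+/Q^-)$. For $a,b\ge0$ we have
$$ab\log^2(a/b)\le(a-b)^2,\qquad|2ab\log(a/b)-(a^2-b^2)|\le\frac{|a-b|^3}{a+b}.$$
The first inequality compares the geometric and logarithmic means. The second follows from $x\le\operatorname{artanh}x\le x/(1-x^2)$ with $x=|a-b|/(a+b)$. Since $\int(a_i^2-b_i^2)=0$, they give $|\mathrm E_R\Lambda|\le2\sum t_i$ and $\operatorname{var}_R\Lambda\le8D$. The assertion now follows from Jensen's inequality, because
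$$\int\min(Q^+,Q^-)=\prod_i\rho_i\cdot\mathrm E_R\exp(-|\Lambda|/2)\ge\prod_i\rho_i\cdot\exp(-\mathrm E_R|\Lambda|/2).\qquad\square$$

**Proof of Proposition 3.1.** Let $\mathcal G$ be generated by $\mathcal H$ and the events $\{U_i\in I_j\}$. It is independent of $\theta$, and we reveal it to the statistician. Write $g_i(I_j)=\int_{I_j}g_i$. Given $\mathcal G$ and $\theta$, the observations are independent. One that falls in $I_j$ has density $(g_i\circ T_{\theta_j})T_{\theta_j}'/g_i(I_j)$ there, and those outside $J$ carry no information. Hence
$$P(\tilde\theta=\theta\mid\mathcal G)\le\prod_{j=1}^M(1-\pi_j),\tag{5.2}$$
where $\pi_j=\frac12\int\min(Q_j^+,Q_j^-)$ is the Bayes error in the $j$th cell. Let $D_j$ and $D_j'$ be the corresponding quantities of Lemma 5.1.

*Step 1: the scale function on a typical cell.* Put $\omega_j=\sum_\pm\int_{I_j}(s\circ T_\pm-s)^2$, and note that $|T_\pm(v)-v|\le d:=C\varepsilon/M$. For $u\in J$, let $I_{j(u)}$ be the cell containing $u$, and let $\chi_u$ be the restriction to this cell of the measure $|\mathrm ds-s'(u)\,\mathrm dv|$.

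By Lebesgue's differentiation theorem, $\|\chi_u\|_p=o(M^{-1/p})$ for almost every $u$. Here the norm is the total mass if $p=1$, and the $L_p$ norm of the density otherwise. On the cell, $|s\circ T_\pm-s|\le s'(u)d+\chi_u*1_{[-d,d]}$. Young's inequality and (3.1) yield
$$n\omega_{j(u)}\le Cn\big(s'(u)^2d^2/M+\|\chi_u\|_p^2\,d^{3-2/p}\big)=o(\log M)$$
for almost every $u$, and hence in measure. Also, at most $s(J)M^{1/2}$ cells have $s(I_j)>M^{-1/2}$. Thus, uniformly over all but $o(M)$ indices $j$,
$$n\omega_j=o(\log M),\qquad s(I_j)\le M^{-1/2}.\tag{5.3}$$

*Step 2: the remainders.* Let $\zeta=\sqrt{T_+'}-\sqrt{T_-'}$, so that $|\zeta|\le2\varepsilon$, and define
$$\Gamma_j=\sum_{i:\,U_i\in I_j}\frac1{g_i(I_j)}\int_{I_j}g_i\zeta^2.$$
The function $\sqrt{(g_i\circ T_+)T_+'}-\sqrt{(g_i\circ T_-)T_-'}$ differs from $\sqrt{g_i}\,\zeta$ by at most $2\sum_\pm|\sqrt{g_i\circ T_\pm}-\sqrt{g_i}|$. We use Minkowski's inequality, Lemma 3.2 and the identity $P(U_i\in I_j\mid\mathcal H)=g_i(I_j)$. They give
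$$\sqrt{D_j}\le\sqrt{\Gamma_j}+\sqrt{\Delta_j},\qquad\text{where }\mathrm E\Delta_j\le Cn\omega_j.$$
The same argument with $q=3$ gives
$$\mathrm ED_j'\le C\big(n\varepsilon^3/M+s(I_j)\,n\omega_j\big).$$
By (3.1), (5.3) and Markov's inequality, with probability tending to 1 we have $\Delta_j=o(\log M)$ and $D_j'=o(1)$, uniformly over all but $o(M)$ indices.

*Step 3: the main term.* Given $\mathcal H$, the sum $\sum_j\Gamma_j$ consists of $n$ independent terms in $[0,4\varepsilon^2]$, and its mean is $\int(\sum_ig_i)\zeta^2$. The chain $(U_{i+1/2})$ is ergodic because $c_1>0$. Hence $\mathrm E|n^{-1}\sum_ig_i(v)-1|$ tends to zero for each $v$, and it is bounded by 2. Consequently, by (3.1) and (3.2),
$$\sum_j\Gamma_j=n\int\zeta^2+o_P(n\varepsilon^2)\le(2-2\eta+o_P(1))M\log M.$$

With probability tending to 1, at least $\eta M/4$ indices therefore satisfy both $\Gamma_j\le(2-\eta)\log M$ and the bounds of Step 2. For these indices, Lemma 5.1 gives $\pi_j\ge M^{-1+\eta/2-o(1)}$. So $\sum_j\pi_j\to\infty$ in probability, and (5.2) completes the proof. □

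### 5.2. Proofs of the theorems on the lower bounds

The following inequality is used twice. For an integer $k\ge1$ and $d>0$,
$$k\int_a^b\nu([v,v+d])^2\,\mathrm dv\le\int_{a-kd}^b\nu([v,v+kd])^2\,\mathrm dv.\tag{5.4}$$
To see it, split $[v,v+kd]$ into $k$ equal parts and bound the square of the sum from below by the sum of the squares.

Note also that if $F=T\circ F_0$, then $X_i=F_0^{-1}(T^{-1}(U_i))$. So the data are a fixed function of the variables $T^{-1}(U_i)$.

**Proof of Theorem 3.1.** Choose $a\in(0,1)$ with $J=[u-a^2,u+a^2]\subset(0,1)$. Put $\delta=a\delta_n(u)$ and $h=n\delta^2/2\le a^2/2$. Then $\Omega_n(u,\delta)<1$, and $\delta=o(h)$ by Lemma 3.1(i). For an integer $k\ge1$, let
$$T(v)=v+(\delta/k)(1-|v-u|/h)_+,\qquad F_1=T\circ F_0.$$
Given $\mathcal H$, the variables $T^{-1}(U_i)$ are independent with densities $(g_i\circ T)T'$. Since $\mathrm ds\le C\,\mathrm d\nu$ on $J$, Lemma 3.2 and (5.4) give
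$$\begin{aligned}
\mathrm E\sum_i\int\big(\sqrt{(g_i\circ T)T'}-\sqrt{g_i}\big)^2&\le2n\int(T'-1)^2+Cn\int_{u-h}^{u+h}\nu([v,v+\delta/k])^2\,\mathrm dv\\
&\le8/k^2+C\,\Omega_n(u,\delta)/k.
\end{aligned}$$
Fix $k$ so that this is at most $1/4$. Squared Hellinger distances are subadditive over products, so the laws of the data under $F_0$ and $F_1$ are at total variation distance at most $1/2$. Since $F_1(x)-F_0(x)=\|F_1-F_0\|_\infty=\delta/k\le n^{-1/2}$, the two-point bound gives $R_n(u)\ge\delta/(4k)$. □

**Proof of Theorem 3.2.** Write $\alpha=\alpha_p$, $N=n/\log n$, $d=KN^{-\alpha}$ and $M=\lfloor aN^{2\alpha-1}\rfloor$, with $a>0$ to be chosen. Let $\chi$ be a smooth compactly supported density equal to 1 on $[0,1/2]$, and let $f_0(x)=\lambda\chi(\lambda x)$. The interval $J=F_0([0,1/(2\lambda)])$ has length $1/2$ and does not depend on $\lambda$.

Divide $J$ into $M$ equal cells with left endpoints $v_j$. Take a smooth $\Psi$ with support in $(0,1)$ and $\|\Psi\|_\infty=1$, and put
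$$T_\pm(v)=v\pm d\sum_j\Psi(2M(v-v_j)),\qquad F_\theta=T_\theta\circ F_0.$$
Here $\varepsilon=2\|\Psi'\|_\infty dM\asymp N^{\alpha-1}$ and $\log M\sim(2\alpha-1)\log n$. We have $n\varepsilon^2/M\le CK^2a\log n$, so (3.2) holds for small $a$. Moreover,
$$n\varepsilon^{3-2/p}M^{-3}\asymp N^{1-3\alpha+2(1-\alpha)/p}\log n=\log n$$
by the definition of $\alpha_p$. Hence Proposition 3.1 applies. Distinct $F_\theta$ are at uniform distance $2d$, so an estimator with error less than $d$ determines $\theta$. This proves the first assertion.

For the second, let $b=1/(2M\lambda)$ be the length of a cell on the original scale. The density of $F_\theta$ is
$$f_\theta(x)=f_0(x)+\frac db\sum_j\theta_j\Psi'(x/b-j+1),$$
and $[f_\theta]_\beta\le C\lambda^{\beta+1}+C_\Psi db^{-\beta-1}$. We choose $\lambda$ so that $b=(2C_\Psi d/L)^{1/(\beta+1)}$. Then $\lambda\asymp N^{1-2\alpha+\alpha/(\beta+1)}$, which tends to zero because $\alpha>(\beta+1)/(2\beta+1)$. As $0\le f_\theta\le2f_0$, it follows that $f_\theta\in\mathcal F_\infty(\beta,L,B)$ for large $n$.

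Distinct $f_\theta$ are at distance $2\|\Psi'\|_\infty d/b=cd^{\beta/(\beta+1)}$, where $c$ does not depend on $K$. Since $K$ is arbitrary, the assertion follows. □

**Proof of Theorem 3.3.** Fix a small $\eta>0$ and put $B_0=\bar B-\eta$. Take a member of the class with value above $B_0$ at zero, convolve it with a narrow normal density, and dilate it slightly. This gives a positive density $f_1$ with bounded derivatives of all orders, such that $[f_1]_\beta<L$, $\sup f_1<B$ and $f_1(0)>B_0$.

If $\beta$ is not an integer, let $f_0=f_1$. If it is, let $q$ vanish on $(-\infty,0]$ and solve $q^{(\beta)}=f_1^{(\beta)}1_{[0,x_1]}$. Let $\chi$ be a smooth compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and let $f_0$ be $f_1-\chi q$ normalized to integral 1. Then $f_0^{(\beta)}=0$ on $(0,x_1)$, and $q,\dots,q^{(\beta-1)}$ are $O(x_1)$ on the support of $\chi$. In both cases, for small $x_1>0$, $f_0$ is a positive density with
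$$[f_0]_\beta<L,\qquad\sup f_0<B,\qquad f_0\ge B_0\ \text{ on }[0,x_1].$$

As in Butucea and Neumann (2005, proof of Theorem 3.2), there is a compactly supported $\psi$ with $\int\psi=0$, $\|\psi\|_2\le1$, $[\psi]_\beta\le1$ and $\psi(0)\ge A_\beta-\eta$. Choose $D$ so large that $\psi$ is supported in $[-D/4,D/4]$ and $2\|\psi^{(r)}\|_\infty\le(D/2)^{\beta-r}$. Then any signed sum of translates of $\psi$ at mutual distances at least $D$ has seminorm at most 1. Put
$$b=\Big(\frac{2B_0\log n}{(2\beta+1)L^2n}\Big)^{1/(2\beta+1)},\qquad M=\lfloor x_1/(Db)\rfloor.$$
Divide $[0,x_1]$ into $M$ equal cells with midpoints $y_j$, and define
$$f_\theta(x)=f_0(x)+(1-\eta)Lb^\beta\sum_j\theta_j\psi((x-y_j)/b).$$

We check that $[f_\theta]_\beta\le L$ for large $n$. For integer $\beta$, the $\beta$th derivatives of the two terms have disjoint supports. For other $\beta$, the Hölder quotient of $f_0^{(r)}$ is $o(1)$ at distances below $\sqrt b$, and that of the perturbation is $o(1)$ at distances above $\sqrt b$. So $f_\theta\in\mathcal F_\infty(\beta,L,B)$.

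We have $F_\theta=T_\theta\circ F_0$ with maps as in Proposition 3.1, where $J=F_0([0,x_1])$, $\varepsilon\asymp b^\beta$ and $\log M\sim(\log n)/(2\beta+1)$. The assumption on $p$ means that $3\beta+3-2\beta/p\ge2\beta+1$. Since $nb^{2\beta+1}\asymp\log n$, condition (3.1) holds. Furthermore,
$$n\int\big(\sqrt{T_+'}-\sqrt{T_-'}\big)^2\le(1+o(1))\frac{nM(1-\eta)^2L^2b^{2\beta+1}}{B_0}=(2+o(1))(1-\eta)^2M\log M,$$
so (3.2) holds as well.

An estimator with error less than $(1-\eta)Lb^\beta\psi(0)$ determines $\theta$. After division by $(\log n/n)^{\beta/(2\beta+1)}$, this threshold tends to $\kappa$ as $\eta\to0$. Proposition 3.1 completes the proof. □

**Proof of Theorem 3.4.** Consider the functions on $[0,1]$ which have a square integrable $\beta$th derivative, have mean zero, and vanish at both ends together with their first $\beta-1$ derivatives. Let $(\phi_l)$ be an $L_2$-orthonormal system of eigenfunctions of the form $\int(\phi^{(\beta)})^2$ on this space, with eigenvalues $q_1\le q_2\le\cdots$. Without the constraint on the mean, the eigenvalues are asymptotic to $(\pi l)^{2\beta}$; see Butucea and Neumann (2005, proof of Theorem 3.1). By interlacing, $q_l\sim(\pi l)^{2\beta}$ as well.

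Let $v(x)=((x_0/x)^\beta-1)_+$, with $x_0$ determined by $\int_0^\infty(\pi x)^{2\beta}v(x)\,\mathrm dx=L$. Direct integration gives
$$\int_0^\infty\frac v{1+v}=\frac{\beta x_0}{\beta+1}=\gamma(\beta)L^{1/(2\beta+1)}.$$
Fix $\eta\in(0,1)$. Put $v_l=v(l/D)$, with $D$ so large that
$$(1-\eta)D^{-2\beta-1}\sum_lq_lv_l<L,\qquad D^{-1}\sum_l\frac{v_l}{1+v_l}\ge(1-\eta)\gamma(\beta)L^{1/(2\beta+1)}.\tag{5.5}$$
Only the finitely many $l$ with $v_l>0$ are used. Let the $\xi_{jl}$ be independent, where $\xi_{jl}$ has a smooth compactly supported density, not depending on $j$, with mean zero, variance $v_l$ and Fisher information at most $1/((1-\eta)v_l)$. Fix $K$ so large that $K^{-1/2}\|\sum_l\xi_{jl}\phi_l\|_\infty\le\eta$ always holds.

Put $b=Dn^{-1/(2\beta+1)}$, $\lambda=K/(nb)$ and $M=\lfloor(1-\eta)n/K\rfloor$, and note that $\lambda\to0$. Let $\chi$ be a smooth compactly supported density equal to 1 on $[0,1-\eta]$, and define
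$$f_\xi(x)=\lambda\chi(\lambda x)+\lambda K^{-1/2}\sum_{j=1}^M\sum_l\xi_{jl}\phi_l(x/b-j+1).$$
The $j$th cell corresponds, for every $\xi$, to the same quantile interval $I_j$ of length $K/n$. These intervals lie in a fixed compact interval $J\subset(0,1)$.

By the law of large numbers, $\|f_\xi^{(\beta)}\|_2^2$ converges in probability to the first expression in (5.5). So $f_\xi\in\mathcal F_2(\beta,L)$ with prior probability tending to 1. By Bessel's inequality, every estimator $\tilde f$ yields estimators $\tilde\xi_{jl}$, which we truncate to the range of the prior, such that
$$\|\tilde f-f_\xi\|_2^2\ge\frac K{n^2b}\sum_{j,l}(\tilde\xi_{jl}-\xi_{jl})^2.\tag{5.6}$$
The right-hand side is uniformly $O(n^{-2\beta/(2\beta+1)})$. The prior mass outside the class is therefore negligible, and it suffices to bound the Bayes risk of the right-hand side.

Reveal $\mathcal G$ as in the proof of Proposition 3.1. The Bayes risk for $\sum(\tilde\xi_{jl}-\xi_{jl})^2$ then splits into a sum over the cells. In the $j$th cell, replace the conditional densities $g_i/g_i(I_j)$ of the $U_i$ by the uniform density. Since the loss is bounded, Lemma 3.2 with $q=1$ shows that this changes the expected Bayes risk by at most
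$$C\sum_i\mathrm E\int_{I_j}\Big|g_i-\frac{g_i(I_j)}{|I_j|}\Big|\le Cn|I_j|\,s(I_j)=CKs(I_j).$$
The total change over all cells is $O(1)=o(M)$.

After the replacement and a rescaling, the $n_j$ observations in the $j$th cell are i.i.d. with density $1+K^{-1/2}\sum_l\xi_{jl}\phi_l$. Each has Fisher information at most $1/((1-\eta)K)$ for $\xi_{jl}$, and $\mathrm En_j=K$. The van Trees inequality (Gill and Levit 1995) and Jensen's inequality give
$$\mathrm E(\tilde\xi_{jl}-\xi_{jl})^2\ge\mathrm E\,\frac{1-\eta}{n_j/K+1/v_l}\ge(1-\eta)\frac{v_l}{1+v_l}.$$
By (5.5) and (5.6), the lower limit in the theorem is at least $(1-\eta)^3\gamma(\beta)L^{1/(2\beta+1)}$. □

### 5.3. Proofs of the theorems on the upper bounds

**Proof of Lemma 4.1.** (i) The resolvent $(1-\mathcal A)^{-1}$ has kernel $R(u,v)=\psi(u\wedge v)\phi(u\vee v)$. Here $\psi$ and $\phi$ are positive solutions of $\mathcal Ag=g$, increasing and decreasing respectively, with $\dot\psi\phi-\psi\dot\phi=1$. The dot denotes $\mathrm d/\mathrm ds$. Thus $R(u,v)\le R(v,v)\le\phi(v)/|\dot\phi(v)|$. Since $\phi$ is convex as a function of $s$, for $v\le1/2$ we have
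$$\frac{\phi(v)}{|\dot\phi(v)|}\le\frac{\phi(1/2)}{|\dot\phi(1/2)|}+|s(v)|.$$
The same argument with $\psi$ applies for $v\ge1/2$. Hence $R(u,v)\le C+|s(v)|$, and the resolvent is bounded from $L_2$ to $L_\infty$. So is $\Pi_{1/2}$, because $(1-\mathcal A)\Pi_{1/2}$ is bounded on $L_2$. Therefore $\sup_u\|c_{1/2}(u,\cdot)\|_2<\infty$, and $c_1$ is bounded by the Cauchy–Schwarz inequality.

(ii) The operator $\Pi_1$ is compact and positive definite. Its eigenvalue 1 is simple because $c_1>0$, and this gives the spectral gap. The operator preserves non-decreasing functions, as one sees by letting two copies of $U$ coalesce when they meet.

For $g(u)=u-1/2$, the functions $\Pi_1^kg/\|\Pi_1^kg\|_2$ therefore converge in $L_2$ to a non-decreasing, non-constant eigenfunction $e$ with eigenvalue $\rho\in(0,1)$. It is bounded because $c_1$ is, and its continuous version solves $\mathcal Ae=(\log\rho)e$. So $\mathrm de/\mathrm ds$ is non-negative, not identically zero, and concave as a function of $u$. Any such function is at least $cu(1-u)$. □

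**Proof of Theorem 4.1.** Let $G_m$ be the empirical distribution function of $U_1,\dots,U_m$, and put $u=F(x)$. Then $\tilde u=G_m(u)$ and $\tilde U_i=G_m(U_i)$, so the error depends on $F$ and $x$ only through $u$. Write $\delta_0=\bar\delta_N(u)$ and $h_0=N\delta_0^2\ge N^{-1/3}$. We shall prove that, for large $n$, uniformly in $u\in[0,1]$ and $1\le z\le\log n$,
$$P\big(|\hat F(x)-u|>Cz^2\delta_0\big)\le C\exp(-cz^2n/N).\tag{5.7}$$

*Step 1: the first half of the sample.* Let $\xi(v)=G_m(v)-v$. By Lemma 5.2(i) below, except on an event with probability as in (5.7),
$$\|\xi\|_\infty\le zN^{-1/2},\qquad|\xi(v)-\xi(u)|\le z\delta_0\quad\text{for }v\in[0,1],\ |v-u|\le6h_0.\tag{5.8}$$
We condition on $U_1,\dots,U_m$ and assume (5.8). Both $zN^{-1/2}$ and $z\delta_0$ are $o(h_0)$. The Lipschitz property in Lemma 3.1 then gives $h\sim h_0$ and $\delta\sim\delta_0$.

If $\tilde u\notin[5h,1-5h]$, then $u$ is within $6h_0$ of an endpoint. As $\xi$ vanishes there, $|\tilde u-u|\le z\delta_0$, and this case is settled. Otherwise $h_0<1$, so that $\delta_0<N^{-1/2}$ and $\Omega_N(u,\delta_0)\ge1$. The window $\mathcal W=\{v:|G_m(v)-\tilde u|\le3h\}$ then satisfies
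$$[u-\tfrac52h_0,u+\tfrac52h_0]\subset\mathcal W\subset[u-4h_0,u+4h_0].$$

*Step 2: separation.* Let $k_0$ be the smallest integer with $k_0\delta\ge u-\tilde u+z\delta_0$. Then $|k_0|\delta=o(h)$, so $k_0$ is admissible. By (5.8),
$$v\le G_m(v)+k_0\delta\le v+4z\delta,\qquad v\in\mathcal W.\tag{5.9}$$
Consider an admissible integer $k_0+l$ with $l\ge C_0z^2$, where $C_0$ is a large constant. Put
$$w(v)=1_{\mathcal W}(v)\big[e(G_m(v)+(k_0+l)\delta)-e(G_m(v)+k_0\delta)\big].$$
By (5.9) and Lemma 4.1(ii), $w(v)\ge c\,\nu([v+4z\delta,v+l\delta])$ on $\mathcal W$. We apply (5.4) with $d=2\delta_0$ and $k=\lfloor(l-4z)\delta/(2\delta_0)\rfloor\ge cl$. Since $l\delta\le(1+o(1))h_0$, the enlarged range of integration stays within $\mathcal W$. This gives
$$\|w\|_2^2\ge cl\,\Omega_N(u,\delta_0)/N\ge cl/N.\tag{5.10}$$

*Step 3: comparison of the criteria.* We have $S(k_0+l)-S(k_0)=\rho\sum_{i=m+1}^{n-1}Z(U_i,U_{i+1})$, where
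$$Z(v,v')=w(v)\big[\rho w(v)+2\rho\,e(G_m(v)+k_0\delta)-2e(G_m(v'))\big].$$
Since $e$ is bounded and monotone, $\|e\circ G_m-e\|_1\le C\|\xi\|_\infty$. Assumption 4.1 then gives $|\Pi_1(e\circ G_m)-\rho e|\le CzN^{-1/2}$. By (5.9), $e(G_m(v)+k_0\delta)\ge e(v)$ on $\mathcal W$. The stationary mean of $Z$ is therefore at least
$$\rho\|w\|_2^2-CzN^{-1/2}\|w\|_2\ge\tfrac12\rho\|w\|_2^2,$$
by (5.10), if $C_0$ is large enough.

The conditional law of $(U_{m+1},\dots,U_n)$ has density at most $\sup c_1$ with respect to its stationary law. Hence Lemma 5.2(ii) and (5.10) show that $S(k_0+l)\le S(k_0)$ has conditional probability at most $C\exp(-cln/N)$. We sum over $l\ge C_0z^2$ and note that $\tilde u+k_0\delta\le u+4z\delta$. This bounds the upper deviation in (5.7). The lower deviation is symmetric.

*Step 4: conclusion.* The error never exceeds 1, and $\delta_0\ge n^{-2/3}$. Integrating (5.7) with $N=n$ therefore gives the first assertion.

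For the second, note that $\hat F(x)$ is constant while $u$ ranges over a spacing of $U_1,\dots,U_m$. All pairs $(U_i,U_j)$ with $i\ne j$ have densities bounded by $\sup c_1$. So, with probability $1-O(n^{-2})$, every spacing is longer than $n^{-4}$. Each $u$ is then within $n^{-4}$ of a point of the grid $n^{-4}\mathbb Z$ in the same spacing, and $\bar\delta_N$ changes by a factor $1+o(1)$ over this distance. Since $n/N=\log n$, (5.7) with a large constant $z$ controls all grid points simultaneously with probability $1-O(n^{-2})$. □

**Proof of Theorem 4.2.** Write $\alpha=\alpha_p\in(1/2,3/5]$. For $j\ge5$, put $N_j=2^j$, $d_j=N_j^{-\alpha}$ and $M_j=\lceil N_j^{2\alpha-1}\rceil\ge2$. Then $d_jM_j\le2N_j^{\alpha-1}\le1/2$. Define
$$\varphi_j=N_j^{(3\alpha-1)/2}\sum_{k=1}^{M_j-1}1_{[k/M_j,\;k/M_j+d_j]},\qquad
s'(u)=\frac{1+\sum_{j\ge5}a_j\varphi_j(u)}{u(1-u)}.$$
The definition of $\alpha_p$ gives $\|\varphi_j\|_p\le2$. So $s$ is well defined, and the diffusion belongs to $\mathcal D_p$. Since $s$ maps $(0,1)$ onto $\mathbb R$, the process $Y=s(U)$ is a weak solution of $\mathrm dY_t=\sigma(Y_t)\,\mathrm dW_t$ on $\mathbb R$, with $\sigma^2=2s'\circ s^{-1}$.

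Each spike of $\varphi_j$ has integral $N_j^{(\alpha-1)/2}$. At most $3uM_j$ spikes meet $[0,u]\cup[1-u,1]$, and
$$M_jN_j^{(\alpha-1)/2}\le2N_j^{(5\alpha-3)/2}\le2.$$
Hence $\nu([0,u]\cup[1-u,1])\le Cu$. Integration by parts gives $|s(u)|\le C|\log(u(1-u))|$, so Assumption 4.1 holds by Lemma 4.1(i).

Now let $N_j\le N<2N_j$ and $\delta=2a_j^{-2}d_j$. Then $N\delta^2\ge\max(4/M_j,2\delta)\ge1/M_j+\delta$. Every $u\in[0,1]$ is within $1/M_j$ of the left endpoint of a spike of $\varphi_j$. The points $v$ for which $[v-\delta,v+\delta]$ contains this spike form an interval of length at least $\delta$, and they satisfy $|v-u|\le N\delta^2$. Therefore
$$\Omega_N(u,\delta)\ge N\delta\,a_j^2N_j^{\alpha-1}\ge2.$$
Thus $\sup_u\bar\delta_N(u)\le4r_n$, and Theorem 4.1 gives the first bound. The second follows from the first and from
$$\|\hat f_b-f\|_\infty\le CLb^\beta+\|H'\|_1\,\|\hat F-F\|_\infty/b.\qquad\square$$

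### 5.4. Two Bernstein-type inequalities

**Lemma 5.2.** *Suppose that Assumption 4.1 holds.*

(i) *Let $\ell\ge n^{-1/3}$, let $I\subset[0,1]$ be an interval of length at most $\ell$, and let $0<y\le(\log n)^2$. For large $n$, the oscillation of $G_m(v)-v$ on $I$ exceeds $y\sqrt{\ell/n}$ with probability at most $C\exp(-cy^2)$.*

(ii) *Suppose that $0\le w\le K$, $|Z(v,v')|\le Kw(v)$ and $\mathrm EZ(U_1,U_2)\ge\|w\|_2^2/K$. Then*
$$P\Big(\sum_{i=1}^kZ(U_i,U_{i+1})\le0\Big)\le C\exp(-ck\|w\|_2^2),$$
*with constants depending only on $K$ and the diffusion.*

**Proof.** For a stationary Markov chain with a spectral gap, Theorem 1.1 of Jiang *et al.* (2018) gives, for bounded $\phi$ and $t>0$,
$$P\Big(\Big|\frac1k\sum_{i=1}^k\phi(U_i)-\int\phi\Big|>t\Big)\le2\exp\Big(-\frac{ckt^2}{\|\phi\|_2^2+t\|\phi\|_\infty}\Big).\tag{5.11}$$

(i) We may assume that $y\ge1$. Let $j_0$ be the smallest integer with $2^{j_0}\ge\sqrt{n\ell}$. For $0\le j\le j_0$, apply (5.11) to the indicators of the $2^j$ dyadic subintervals of $I$, with $t=y2^{-j/4}\sqrt{\ell/n}$. For large $n$ we have $t\le\ell2^{-j}$, so the total probability of failure is at most
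$$\sum_{j\ge0}2^{j+1}\exp(-cy^22^{j/2})\le C\exp(-cy^2/2).$$
Outside this event, chaining bounds the oscillation over the finest grid by $Cy\sqrt{\ell/n}$. By monotonicity of $G_m$, the points between grid points add at most $2\ell2^{-j_0}\le2\sqrt{\ell/n}$. Rescaling $y$ gives the assertion.

(ii) Let $\bar Z(v)=\mathrm E[Z(U_1,U_2)\mid U_1=v]$. We apply (5.11) to $\bar Z$ and to $w^2$. With probability at least $1-C\exp(-ck\|w\|_2^2)$,
$$\sum_{i=1}^k\bar Z(U_i)\ge\frac{k\|w\|_2^2}{2K},\qquad\sum_{i=1}^kw(U_i)^2\le2k\|w\|_2^2.$$
The variables $Z(U_i,U_{i+1})-\bar Z(U_i)$ are martingale differences bounded by $2K^2$. On the above event their conditional variances sum to at most $V=2K^2k\|w\|_2^2$. By Freedman's (1975) inequality, the probability that this variance bound holds and their sum is at most $-t$ does not exceed $\exp\{-t^2/(2V+4K^2t)\}$. It remains to take $t=k\|w\|_2^2/(2K)$. □
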